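\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\def\R{\mathbb R}\def\E{\mathbb E}\def\Ot{\tilde O}
\def\Nc{\mathcal N}\def\Bc{\mathcal B}\def\Lc{\mathcal L}
\def\Sc{\mathcal S}\def\Pc{\mathcal P}\def\Ac{\mathcal A}\def\Ec{\mathcal E}
\def\nnz{\mathrm{nnz}}\def\tv{d_{\mathrm{tv}}}\def\MM{\mathrm{MM}}
\def\tr{\mathrm{tr}}\def\sym{\mathrm{sym}}\def\diag{\mathrm{diag}}
\def\A{\mathbf A}\def\B{\mathbf B}\def\C{\mathbf C}\def\D{\mathbf D}
\def\Eb{\mathbf E}\def\G{\mathbf G}\def\Hb{\mathbf H}\def\I{\mathbf I}
\def\J{\mathbf J}\def\M{\mathbf M}\def\Pb{\mathbf P}\def\Q{\mathbf Q}
\def\Rb{\mathbf R}\def\Sb{\mathbf S}\def\T{\mathbf T}\def\U{\mathbf U}
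\def\V{\mathbf V}\def\W{\mathbf W}\def\X{\mathbf X}\def\Y{\mathbf Y}
\def\Z{\mathbf Z}\def\Sig{\mathbf\Sigma}
\def\ab{\mathbf a}\def\bb{\mathbf b}\def\cb{\mathbf c}\def\e{\mathbf e}
\def\g{\mathbf g}\def\p{\mathbf p}\def\s{\mathbf s}\def\ub{\mathbf u}
\def\vb{\mathbf v}\def\w{\mathbf w}\def\x{\mathbf x}\def\y{\mathbf y}
\def\z{\mathbf z}\def\zero{\mathbf 0}
\def\ph{{\boldsymbol\phi}}\def\mub{{\boldsymbol\mu}}

\title{Less than LESS: Gaussian Sketches in\\ Input-Sparsity plus Subcubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dense Gaussian sketch is the benchmark for randomized second-order
methods, because its bias and variance are known exactly. It is
usually replaced by a sparse sketch, such as a LESS embedding, which
approximates some of its statistics. For an $n\times d$ input $\A$ and
$m\geq d$ output rows, this takes $\Ot(\nnz(\A)+md^2)$ time. We show
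that the Gaussian sketch itself can be sampled, with an additive term
that is smaller by a polynomial factor. Our algorithm reaches total
variation error $\delta$ in time
$\Ot(\nnz(\A)+\sqrt m\,d^{1+\omega/2}+md^{\omega-1})$, where $\omega$ is
the matrix multiplication exponent and the dependence on $1/\delta$ is
polylogarithmic. For $m=\Ot(d)$, the time is
$\Ot(\nnz(\A)+d^{2.66})$. We also identify the trade-off behind this
bound. Beyond reading the input, a sparse sketch with $N$ rows needs
$\tilde\Theta(md^2/N)$ non-zeros to be convertible into a Gaussian
sketch with $m$ rows. The algorithm runs Hamiltonian Monte Carlo with a
hashed estimate of the Hessian, and rotates the coefficients of the
hash so that the sketching error has no effect on the stationary
distribution.
\end{abstract}

\section{Introduction}

Let $\A$ be a tall $n\times d$ matrix. We study the problem of drawing
its Gaussian sketch:
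\begin{align*}
\text{sample}\quad \Z\sim\G\A,\qquad\text{where $\G\in\R^{m\times n}$
has i.i.d.\ $\Nc(0,1)$ entries.}
\end{align*}
A prominent use of such samples is the Newton Sketch \cite{PW17}. To
minimize a convex function with Hessian
$\nabla^2f(\x)=\A_f(\x)^\top\A_f(\x)$, this method iterates
\begin{align}
\x_{t+1}=\x_t-\mu_t\Big(\tfrac1{m-d-1}\Z_t^\top\Z_t\Big)^{-1}\nabla f(\x_t),
\label{eq:newton}
\end{align}
where $\Z_t$ is a sketch of $\A_f(\x_t)$. A Gaussian $\Z_t$ makes the
step unbiased, and on quadratics it gives a convergence rate that is an
explicit function of $d$ and $m$ \cite{LP19}. Exact error formulas in
regression \cite{EW26} and privacy guarantees for sketched data
\cite{BBDS12} rely on the same distribution. However, the product
$\G\A$ costs $m\cdot\nnz(\A)$ operations, or $nd^{\omega-1}$ with fast
matrix multiplication when $m=O(d)$. That is enough time to compute the
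Hessian exactly.

Derezi\'nski, Lacotte, Pilanci and Mahoney \cite{DLPM21} asked whether
this cost can be avoided with no loss in convergence. Their method,
Newton-LESS, uses a sketching matrix with $d$ non-zeros per row. They
proved that it approximately preserves two inverse moments of the
Gaussian sketch, at a cost of $O(\nnz(\A)\log n+md^2)$. Two gaps
remain. First, every further property of the Gaussian sketch requires a
new proof. Second, the term $md^2$ is at least cubic in $d$, and it
comes from a sparse product, which does not readily benefit from fast
matrix multiplication. By comparison, a subspace embedding can be
computed in time $O(\nnz(\A)+d^\omega)$ \cite{CDDR24}. This raises the
following question:
\begin{quote}
Can the whole distribution of the Gaussian sketch be reproduced in
input-sparsity time, with an overhead that is subcubic in the
dimension?
\end{quote}

We show that it can (see Table~\ref{tab}). Our algorithm first
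compresses $\A$ to an intermediate size $N\geq m$ using sparse matrices
with data-dependent entries, and then applies dense linear algebra to
the result. The number of non-zeros needed in the first phase turns out
to be inversely proportional to $N$. For $m=\Ot(d)$, a LESS embedding
has the dimensions of the endpoint $N=m$ of this curve. The fastest
algorithm lies in its interior, at $N\approx d^{1.34}$.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Time & Relation to $\G\A$\\
\midrule
Dense product & $nd^{\omega-1}$ & equal\\
CountSketch, then Gaussian \cite{KPW16} & $\nnz(\A)+d^{4.5}$ &
 small constant total variation error\\
LESS \cite{DLPM21,Der23} & $\nnz(\A)+d^{3}$ &
 similar inverse moments and concentration\\
This paper & $\nnz(\A)+d^{2.66}$ & total variation error $\delta$\\
\bottomrule
\end{tabular}
\caption{Stated costs for $m=\Ot(d)$, omitting powers of $\log(n/\delta)$.}
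\label{tab}
\end{table}

\paragraph{Contributions.} We prove the following.
\begin{enumerate}
\item Gaussian sketches can be sampled to high accuracy in
input-sparsity plus subcubic time.
\item The trade-off between the size and the density of the
intermediate sketch is $\tilde\Theta(md^2/N)$ non-zeros for $N$ rows,
beyond the cost of reading the input.
\item The error of a vector-valued trace estimator can be made Gaussian
with polylogarithmic overhead, under two conditions on its derivatives.
\item \emph{Consequence for optimization:} the entire trajectory of the
Gaussian Newton Sketch can be simulated at this cost per iteration.
\end{enumerate}

\subsection{Main results}

Fix a constant $\omega>2$ such that $d\times d$ matrices can be
multiplied in time $O(d^\omega)$, for example $\omega=2.372$
\cite{VXXZ24}. We write $\tv$ for total variation distance, and $\Ot$
hides fixed powers of the logarithms of the dimensions and of $1/\delta$.

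\begin{theorem}\label{t:main}
Given $\A\in\R^{n\times d}$, $m\geq d$ and $\delta\in(0,\frac12)$, one
can compute a random $\Z\in\R^{m\times d}$ with
$\tv(\Z,\G\A)\leq\delta$ in time
\begin{align*}
\Ot\big(\nnz(\A)+\sqrt m\,d^{1+\omega/2}+md^{\omega-1}\big).
\end{align*}
If $m=\Ot(d)$, then time $\Ot(\nnz(\A)+d^{2.66})$ suffices.
\end{theorem}

\begin{remark}
Equivalently, $\Z$ can be coupled with a Gaussian matrix $\G$ so that
$\Z=\G\A$ with probability $1-\delta$. Nothing is assumed about the
coherence or the condition number of $\A$. The middle term is the
geometric mean of $md^2$ and $d^\omega$. It can be dropped if
$m\geq d^{4-\omega}$, or if each row of $\A$ has at most $d^{\omega-2}$
non-zeros (see Theorem~\ref{t:full}).
\end{remark}

Every high-probability guarantee for the Gaussian sketch therefore
holds for our algorithm. We spell this out for the Newton Sketch,
allowing each step to average $q\geq1$ independent directions of the
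form \eqref{eq:newton}. As in \cite{DLPM21}, $\E_\delta$ is an
expectation conditioned on some event of probability at least $1-\delta$.

\begin{corollary}\label{c:newton}
Let $m\geq d+4$, and run $T$ steps using the sketches of
Theorem~\ref{t:main} with error $\delta/(qT)$. The iterates can be
coupled with those of the Gaussian Newton Sketch so that all of them
coincide with probability $1-\delta$. In particular, let
$f(\x)=\frac12\|\A\x-\bb\|^2$ with $\A$ of rank $d$, and let
$v=\frac{(m-1)(m-d-1)}{(m-d)(m-d-3)}-1$. With step size
$\mu_t=\frac q{q+v}$,
\begin{align*}
\E_\delta\,\frac{f(\x_T)-f(\x^*)}{f(\x_0)-f(\x^*)}\ \leq\
\frac1{1-\delta}\Big(\frac v{q+v}\Big)^T.
\end{align*}
\end{corollary}

When $d$ and $m-d$ are large, $v\approx\frac d{m-d}$, so the rate for
$q=1$ is about $\frac dm$. The corresponding bound in \cite{DLPM21}
requires $m\geq Cd\log(dT/\delta)$, and its rate contains an additive
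term $O(\sqrt d/m)$ that averaging does not reduce.

Our second result determines how sparse the intermediate sketch can
be. To make the lower bound general, we let the sketching matrix be
chosen with full knowledge of the input.

\begin{definition}[Sketch-based sampler]\label{d:sampler}
Let $\Sc$ be a finite family of $N\times n$ matrices. A sampler based on
$\Sc$ draws a random seed $\zeta$, selects $\Sb\in\Sc$ as an arbitrary
function of $(\A,\zeta)$, and returns a function $\Z\in\R^{m\times d}$
of $(\zeta,\Sb,\Sb\A)$. Its error is $\sup_{\A}\tv(\Z,\G\A)$.
\end{definition}

\begin{theorem}\label{t:tradeoff}
Let $d\leq m\leq N$.
\begin{enumerate}
\item[(a)] There is a sampler with error $\delta$ whose matrices have
$\Ot(N)$ rows and $\Ot(n+N+md^2/N)$ non-zeros, each with $\Ot(1)$ bits.
\item[(b)] There are absolute constants $C,c>0$ such that, if
$n\geq CN$, every sampler with $N$ rows and error at most $\frac12$
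satisfies $1+\log|\Sc|\geq c\,md^2/N$. In particular, if its entries
have $\Ot(1)$ bits, then it needs $\tilde\Omega(md^2/N)$ non-zeros.
\end{enumerate}
\end{theorem}

\begin{remark}
The bounds match when $CN\leq n\leq md^2/N$. For larger $n$, they differ
by $\Ot(1)$ non-zeros per row of $\A$. At $N=m=\Ot(d)$, part (b)
requires $\tilde\Omega(d)$ non-zeros per row of the sketching matrix,
which is the density of LESS. Part (b) concerns the sketching matrix
only, and is not a lower bound on running time.
\end{remark}

\subsection{Related work}

Kapralov, Potluru and Woodruff \cite{KPW16} first studied fast
simulation of $\G\A$ in total variation. Their transform is oblivious,
and takes time $O(\nnz(\A))+\Ot(m^{1.5}d^3)$ for a small constant error.
It passes through a dense matrix with about $\sqrt m\,d^3$ entries, so
fast matrix multiplication cannot make it subcubic.

LESS embeddings were introduced in \cite{DLDM21} to control inversion
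bias, and their second inverse moment was found in \cite{DLPM21}.
Derezi\'nski \cite{Der23} showed that they are close in total variation
to a sub-Gaussian design, which need not be Gaussian. Debiased row
sampling also yields problem-independent Newton rates \cite{NLLM25}.
Epperly and Webber \cite{EW26} give sharp formulas for Gaussian and
random orthonormal sketches, with experiments showing that fast
sketches behave similarly. Lev et al.\ \cite{Lev26} design a fast
substitute for the Gaussian sketch in differential privacy. Giving each
column of a sketching matrix a number of non-zeros proportional to its
leverage score, as we do, is an idea used in \cite{CDD25}.

Our dynamics is modeled on the Nos\'e--Hoover thermostat \cite{Hoo85},
which has been applied to stochastic gradients \cite{Ding14}. It belongs
to the skew-symmetric family of \cite{MCF15}. Pseudo-marginal
Hamiltonian Monte Carlo \cite{ADL21} also moves the random seed of an
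estimator, in that case an estimator of the density. Our analysis draws
on contraction arguments \cite{MS21} and high-order integration
\cite{LSV18} for Hamiltonian Monte Carlo, and on the Gaussian rotation
argument of Maurey and Pisier \cite{Pis86}. Other ways of removing
stochastic gradient error from a sampler include covariance correction
\cite{DNR23} and rejection sampling \cite{CCDR26}. These treat general
targets with a number of queries polynomial in the dimension, whereas
we can afford only polylogarithmically many. Random-phase trace
estimators \cite{IE04} and polynomial square roots for Gaussian
sampling \cite{CS14} are standard. Our lower bound is a counting
argument in the spirit of channel synthesis \cite{Cuf13}.

\section{Preliminaries}\label{s:prelim}

\paragraph{Notation.} We use $\|\cdot\|$ for Euclidean and operator
norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the
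entry-wise product. We let $\sym(\B)=\frac12(\B+\B^\top)$. The letters
$C,c$ denote positive absolute constants that may change between lines.
For $N\geq d$, let $\MM(N)=O(Nd^{\omega-1})$ be the cost of a matrix
product with dimensions $N,d,d$ in any order. We count exact real
operations, including elementary functions and Gaussian or uniform
draws. Zero rows of $\A$ are discarded, so that $n\leq\nnz(\A)$.

We use two bounds on the distance between Gaussians \cite{DMR18}:
\begin{gather}
\tv\big(\Nc(\ab,\sigma^2\I),\Nc(\bb,\sigma^2\I)\big)\leq\|\ab-\bb\|/\sigma,
\label{eq:tv-mean}\\
\tv\big(\Nc(\ab,\Sig),\Nc(\ab,\Sig')\big)\leq
\tfrac32\|\Sig^{-1/2}\Sig'\Sig^{-1/2}-\I\|_F.\label{eq:tv-cov}
\end{gather}

Our basic sketch is a CountSketch \cite{CW13} in which each random sign
is replaced by a point on the unit circle.

\begin{definition}[Phase sketch]\label{d:phase}
For $h:[n]\to[N]$ and $\vb\in\R^n$, let
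$\Sb(\vb)=\sum_iv_i\e_{h(i)}\e_i^\top\in\R^{N\times n}$. For phases
$\ph\in(\R/2\pi\mathbb Z)^n$, let $\cb=(\cos\phi_i)_i$ and
$\s=(\sin\phi_i)_i$. The phase sketch of $\U\in\R^{n\times d}$ is the
pair $\Sb(\cb)\U$, $\Sb(\s)\U$.
\end{definition}

If $\ub_i^\top$ are the rows of $\U$, then the two Gram matrices of the
phase sketch add up to
\begin{align*}
\U^\top\U+\sum_{i\neq j:\,h(i)=h(j)}\cos(\phi_i-\phi_j)\,\ub_i\ub_j^\top.
\end{align*}
As with signs, the terms with $i=j$ carry no error. Unlike signs,
phases can be moved continuously.

\paragraph{Computational cost.} We will take $\U=\A\Rb$ for a $d\times d$
preconditioner $\Rb$, and never form $\U$ explicitly. Given
$\X\in\R^{m\times d}$ with $d\leq m\leq N$, define
\begin{align}
\Bc(\vb,\w)=\X\,\sym\big(\U^\top\Sb(\vb)^\top\Sb(\w)\U\big)\in\R^{m\times d}.
\label{eq:B}
\end{align}
For $\Pb\in\R^{m\times d}$ we have
$\langle\Pb,\Bc(\vb,\w)\rangle=\vb^\top\M(\Pb)\w$, where
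\begin{align}
\M(\Pb)_{ij}=1_{[h(i)=h(j)]}\,\ub_i^\top\T\ub_j,\qquad\T=\sym(\X^\top\Pb).
\label{eq:M}
\end{align}
Both $\Bc(\vb,\w)$ and $\M(\Pb)\w$ can be computed in time
$O(\nnz(\A)+\MM(N))$. For the former, multiply the sketches
$\Sb(\vb)\A$ and $\Sb(\w)\A$ first. For the latter, form
$(\Sb(\w)\A)(\Rb\T\Rb^\top)$. The $i$th entry of $\M(\Pb)\w$ is the inner
product of row $h(i)$ of this matrix with row $i$ of $\A$.

\section{Equivalence between Phase Sketches and Gaussian Noise}
\label{s:equivalence}

This section contains our main technical result, which applies to any
symmetric bilinear map $\Bc:\R^n\times\R^n\to\R^D$. For $\p\in\R^D$,
define the symmetric matrix $\M(\p)$ by
$\vb^\top\M(\p)\w=\langle\p,\Bc(\vb,\w)\rangle$. Let
\begin{align*}
F(\ph)=\Bc(\cb,\cb)+\Bc(\s,\s)=\sum_{i,j}\cos(\phi_i-\phi_j)\Bc(\e_i,\e_j),
\qquad\mub=\sum_i\Bc(\e_i,\e_i).
\end{align*}
For uniform $\ph$, the vector $F(\ph)$ is an unbiased estimate of $\mub$.
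Our goal is to sample from $\Nc(\mub,\I)$ without computing $\mub$.

Write $\J(\ph)\in\R^{D\times n}$ for the Jacobian of $F$, and
$\W(\p,\ph)=\nabla_\ph^2\langle\p,F(\ph)\rangle$. We give a position
$\y\in\R^D$, a momentum $\p\in\R^D$ and the phases the following
dynamics:
\begin{align}
\dot\y=\p,\qquad\dot\p=F(\ph)-\y,\qquad
\dot\ph=-\tfrac12\J(\ph)^\top\p=\s\circ\M(\p)\cb-\cb\circ\M(\p)\s.
\label{eq:ode}
\end{align}
The first two equations are Hamilton's equations for $\Nc(\mub,\I)$,
with the estimate in place of $\mub$. The third compensates for this
substitution exactly, although it does not involve $\mub$.

\begin{lemma}\label{l:invariance}
The flow \eqref{eq:ode} exists for all time and preserves
$\Pi=\Nc(\mub,\I)\otimes\Nc(\zero,\I)\otimes\mathrm{Uniform}$.
\end{lemma}
\begin{proof}
We have $\frac d{dt}\frac12\|(\y,\p)\|^2=\langle\p,F\rangle$. Hence
$\|(\y,\p)\|$ grows with speed at most $\sup\|F\|$, and solutions are
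global. For $i\neq j$, the function $\cos(\phi_i-\phi_j)$ is an
eigenfunction of the Laplacian with eigenvalue $-2$, so
\begin{align}
\Delta_\ph F=-2(F-\mub).\label{eq:eigen}
\end{align}
The divergence of the vector field is therefore
$-\frac12\Delta_\ph\langle\p,F\rangle=\langle\p,F-\mub\rangle$. The
derivative of the log-density of $\Pi$ along the field is
$-\langle\y-\mub,\p\rangle-\langle\p,F-\y\rangle=-\langle\p,F-\mub\rangle$.
These sum to zero, which is Liouville's criterion for invariance.
\end{proof}

To turn this identity into a fast sampler, we need the two derivatives
of $F$ to be small at typical points. Let $K$ be a parameter larger than
a suitable absolute constant, such that
\begin{align}
K\geq\max\Big\{n,\ D,\ \sum_{i,j}\|\Bc(\e_i,\e_j)\|\Big\},
\qquad\text{and let}\quad L=\log K.\label{eq:K}
\end{align}

\begin{condition}[First derivative]\label{cond1}
For uniform $\ph$, we have $\Pr\{\|\J(\ph)\|>1\}\leq e^{-L^3}$.
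\end{condition}
\begin{condition}[Second derivative]\label{cond2}
For uniform $\ph$ and independent $\p\sim\Nc(\zero,\I)$, we have
$\Pr\{\|\W(\p,\ph)\|>1\}\leq e^{-L^3}$.
\end{condition}

Both conditions involve only operator norms. This is essential, since
in our application the error $\|F(\ph)-\mub\|$ is polynomially large.

\begin{theorem}\label{t:structural}
Under Conditions \ref{cond1} and \ref{cond2}, one can compute $\y$ with
$\tv\big(\y,\Nc(\mub,\I)\big)\leq1/K$ using $O(L^6)$ evaluations of
$\Bc(\vb,\w)$ and $\M(\p)\w$, and $O((n+D)L^6)$ other operations.
\end{theorem}

The algorithm is as follows (the analysis is in
Appendix~\ref{a:structural}). Set
\begin{align}
k=\lceil10L\rceil,\qquad\tau=\frac1{100k},\qquad
r=\lceil16L/\tau^2\rceil,\qquad\eta=K^{-6}.\label{eq:params}
\end{align}
A \emph{step at level $\theta$} starts from a position $\y$ and draws a
fresh Gaussian $\p$ and uniform $\ph$. It advances \eqref{eq:ode}, with
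$\theta\Bc$ in place of $\Bc$, by time $\tau$, using the first $k$ terms
of the Taylor series of the solution. It returns the new position plus
$\Nc(\zero,\eta^2\I)$ noise.

The sampler starts from $\y\sim\Nc(\zero,\I)$. For $\theta=2^{-j}$ with
$j=\lceil3\log_2K\rceil,\dots,2,1$, it does the following:
\begin{enumerate}
\item Run eight independent chains of $r$ steps at level $\theta$, each
starting from $\y$, and call their outputs $\y_1,\dots,\y_8$.
\item Replace $\y$ by $\frac14\sum_{i=1}^8\y_i+\Nc(\zero,\frac12\I)$.
\end{enumerate}
Each round converts a sample of $\Nc(\theta\mub,\I)$ into a sample of
$\Nc(2\theta\mub,\I)$, up to a small error. Thus the chains always start
near stationarity, which is why bounds at typical points are enough.

The next lemma shows when random hashing meets the two conditions (proof
in Appendix~\ref{a:hash}). Here $\R^D$ is the space of $m\times d$
matrices with the Frobenius norm, and $\mub=\X\U^\top\U$.

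\begin{lemma}\label{l:hash}
Let $\Bc$ be given by \eqref{eq:B}, where $\|\U\|\leq2$,
$\max_i\|\ub_i\|^2\leq\ell$, $N\geq d$, and $h:[n]\to[N]$ is uniformly
random. For every $\lambda\geq\log(2nN)$, with probability at least
$1-e^{-\lambda}$ over $h$, uniform $\ph$ and standard Gaussian $\Pb$,
\begin{align*}
\max\big\{\|\J(\ph)\|,\|\W(\Pb,\ph)\|\big\}\leq C\lambda^{3/2}\nu\,\|\X\|,
\qquad\text{where}\quad\nu^2=\frac1N+\frac{\ell d}N+\ell^2.
\end{align*}
\end{lemma}

We will have $\|\X\|^2\approx m$. The middle term of $\nu^2$ then
requires $\ell\lesssim N/(md)$. This can be arranged by splitting the
rows of $\U$ into about $md^2/N$ additional copies, which is the source
of the trade-off.

\section{Analysis of the Fast Gaussian Sketch}\label{s:analysis}

We now prove a more detailed form of Theorem~\ref{t:main}. It allows a
regularization matrix, and it also covers sampling with the inverse
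Hessian as the covariance.

\begin{theorem}[Expanded Theorem \ref{t:main}]\label{t:full}
Let $\A$ have at most $\rho$ non-zeros per row, and let $\C$ be positive
semidefinite with $\A^\top\A+\C$ invertible. Let $\alpha\in\{1,-1\}$ and
$d\leq m\leq N$. A matrix with $m$ independent rows from
$\Nc(\zero,(\A^\top\A+\C)^\alpha)$ can be sampled, up to total variation
error $\delta$, in time
\begin{align*}
\Ot\Big(\nnz(\A)+\rho\cdot\frac{md^2}N+\MM(N)+d^\omega\Big).
\end{align*}
\end{theorem}

Throughout this section, $K=(C_0nN/\delta)^{10}$ for a large constant
$C_0$, and $L=\log K$. A computation that exceeds its time bound is
aborted. This happens only on the failure events counted below. The
first step is a matrix product with Gaussian error.

\begin{lemma}\label{l:product}
Suppose that $\U=\A\Rb$ satisfies $\|\U\|\leq2$. Given $\A$, $\Rb$ and
$\X\in\R^{m\times d}$ with $\|\X\|^2\leq mL^3$, one can sample
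$\X\U^\top\U+\G'$, where $\G'$ is an $m\times d$ standard Gaussian matrix,
up to total variation error $3/K$, within the time bound of
Theorem~\ref{t:full}.
\end{lemma}
\begin{proof}
Multiply $\Rb$ on the right by a Gaussian matrix with $O(L)$ columns,
and then multiply by $\A$. By the Johnson--Lindenstrauss lemma, this
gives numbers $l_i$ with $\|\ub_i\|^2\leq l_i\leq3\|\ub_i\|^2$ for all
$i$, with probability $1-1/K$. In that case $\sum_il_i\leq12d$. Set
\begin{align*}
\Lambda=\lceil L^{13}\rceil,\qquad N'=\Lambda N,\qquad
\ell=\frac1\Lambda\min\Big\{\frac N{md},\frac1{\sqrt m}\Big\}.
\end{align*}
Replace row $i$ of $\A$ by $\lceil l_i/\ell\rceil$ copies, each divided
by $\lceil l_i/\ell\rceil^{1/2}$. This preserves $\U^\top\U$, and all
squared row norms of $\U$ become at most $\ell$. Since
$\sqrt m\,d\leq\max\{md^2/N,N\}$, the number of added rows is at most
\begin{align}
12d/\ell\leq12\Lambda\max\{md^2/N,\ N\}.\label{eq:rows}
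\end{align}

Let $n'$ be the new number of rows. Hash them into $N'$ buckets, and
define $\Bc$ by \eqref{eq:B}. Then
$\sum_{i,j}\|\Bc(\e_i,\e_j)\|_F\leq\|\X\|(\sum_i\|\ub_i\|)^2\leq4dn'\|\X\|$,
so \eqref{eq:K} holds. Apply Lemma~\ref{l:hash} with $\lambda=2L^3$. As
$\nu^2\leq3/(\Lambda m)$, the square of its bound is
$O(L^{12}/\Lambda)\leq1$. By Markov's inequality, both conditions hold
for all but an $e^{-L^3}\leq1/K$ fraction of the hash functions.

We can now apply Theorem~\ref{t:structural}. By \eqref{eq:rows} and
Section~\ref{s:prelim}, each evaluation costs
$\Ot(\nnz(\A)+\rho md^2/N+\MM(N))$.
\end{proof}

The second step is to evaluate a matrix polynomial by Horner's rule,
using these noisy products. The accumulated noise is Gaussian, and its
covariance is a known function of the Hessian. We choose the polynomial
to supply the rest of the desired covariance.

\begin{proof}[Proof of Theorem~\ref{t:full}]
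A sparse sign embedding with $\Ot(d)$ rows and $\Ot(1)$ non-zeros per
column gives $\tilde\A$ with
$\frac45\A^\top\A\preceq\tilde\A^\top\tilde\A\preceq\frac65\A^\top\A$, with
probability $1-1/K$ \cite{Coh16}. In time $\Ot(d^\omega)$, triangular
factorization \cite{BH74} gives $\Rb$ and $\Rb^{-1}$ such that
$\Rb^\top(\tilde\A^\top\tilde\A+\C)\Rb=\I$. Define
\begin{align*}
\U=\A\Rb,\qquad\Hb=\U^\top\U+\Rb^\top\C\Rb,\qquad\Eb=2(\I-\Hb).
\end{align*}
Then $\frac56\I\preceq\Hb\preceq\frac54\I$, so $\|\Eb\|\leq\frac12$ and
$\|\U\|\leq2$.

Let $k=\lceil10L\rceil$ and $\sigma^2=\frac1{4k}$, and consider
\begin{align*}
\psi(z)=\Big((1-z/2)^\alpha-\sigma^2\sum_{j=0}^{k-1}z^{2j}\Big)^{1/2}
=\sum_{j\geq0}\psi_jz^j.
\end{align*}
On the closed unit disc, the expression under the root has real part at
least $\frac14$ and modulus at most $\frac94$. So $\psi$ is analytic
there, its coefficients are real, and Cauchy's estimate gives
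$|\psi_j|\leq\frac32$. The first $k+1$ coefficients can be computed in
$O(k^2)$ operations.

For independent $m\times d$ standard Gaussian matrices
$\G_*,\G_0,\dots,\G_{k-1}$, define
\begin{align}
\X_k=\psi_k\G_*,\qquad
\X_j=\X_{j+1}\Eb+\sigma\G_j+\psi_j\G_*\quad\text{for }j=k-1,\dots,0.
\label{eq:horner}
\end{align}
Then $\X_0=\G_*\sum_{j\leq k}\psi_j\Eb^j+\sigma\sum_{j<k}\G_j\Eb^j$. Its rows
are independent centered Gaussians with covariance
\begin{align*}
\Big(\sum_{j\leq k}\psi_j\Eb^j\Big)^2+\sigma^2\sum_{j<k}\Eb^{2j}.
\end{align*}
If the first sum were replaced by $\psi(\Eb)$, this would equal
$\Hb^\alpha$. The sum differs from $\psi(\Eb)$ by at most $\frac322^{-k}$
in norm. By \eqref{eq:tv-cov}, $\X_0$ is within distance
$C\sqrt{md}\,2^{-k}\leq1/K$ of a matrix with independent
$\Nc(\zero,\Hb^\alpha)$ rows. We return $\X_0\Rb^{-1}$ if $\alpha=1$, and
$\X_0\Rb^\top$ if $\alpha=-1$.

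To implement \eqref{eq:horner}, put $\X=-\frac2\sigma\X_{j+1}$ and write
\begin{align*}
\X_{j+1}\Eb+\sigma\G_j=2\X_{j+1}(\I-\Rb^\top\C\Rb)+\sigma\big(\X\U^\top\U+\G_j\big).
\end{align*}
With probability $1-1/K$, all the Gaussian matrices in
\eqref{eq:horner} have norm $O(\sqrt{mL})$. Since $\|\Eb\|\leq\frac12$, so
do all the $\X_j$, and therefore $\|\X\|^2=O(mL^2)\leq mL^3$. Thus we can
couple the $k$ steps, one after another, with calls to
Lemma~\ref{l:product}. The total error is at most $(3k+3)/K\leq\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We may assume that $\A$ has full column rank. Indeed, the embedding
$\tilde\A$ above has the same kernel as $\A$. From it we can find, in
time $\Ot(d^\omega)$ \cite{IMH82}, a column basis $\A_0$ of $\A$ and a
matrix $\B$ with $\A=\A_0\B$. It then suffices to sketch $\A_0$ and
multiply by $\B$.

Apply Theorem~\ref{t:full} with $\C=\zero$, $\alpha=1$ and $\rho=d$. The
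choice $N=\max\{m,\lceil\sqrt m\,d^{2-\omega/2}\rceil\}$ gives the first
bound. For the second, let $\omega(x)$ be the exponent of $\MM(d^x)$. It
is convex in $x$ \cite{LR83}, with $\omega(1.3)\leq2.6248$ and
$\omega(1.4)\leq2.7118$ \cite{LG12}. At $x=1.3402$, both $\omega(x)$ and
$4-x$ are less than $2.66$, so we take $N=\max\{m,\lceil d^x\rceil\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:newton}]
Couple each of the $qT$ sketches with a Gaussian one, conditionally on
the past. This gives the first claim. For least squares, let
$\Hb=\A^\top\A$ and $\Q=(m-d-1)\Hb^{1/2}(\A^\top\G^\top\G\A)^{-1}\Hb^{1/2}$.
The inverse Wishart moments are $\E\,\Q=\I$ and $\E\,\Q^2=(1+v)\I$
\cite[Section 3]{DLPM21}. An averaged Gaussian step therefore multiplies
the expected excess loss by $1-2\mu_t+\mu_t^2(1+v/q)=\frac v{q+v}$.
Conditioning a non-negative variable on the success of the coupling
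increases its mean by a factor of at most $\frac1{1-\delta}$.
\end{proof}

\section{Conclusions}

The Gaussian sketch can be sampled to high accuracy in input-sparsity
plus subcubic time, and the density needed to do so is inversely
proportional to the size of the intermediate sketch. These results are
asymptotic. The logarithmic factors are large, the subcubic bound uses
fast matrix multiplication, and the algorithm makes polylogarithmically
many adaptive passes over the data. We have not implemented it. It
remains open whether the time for $m=\Ot(d)$ can be lowered to
$\Ot(\nnz(\A)+d^\omega)$. By Theorem~\ref{t:tradeoff}, a sketch-based
sampler with $\Ot(d)$ rows would have to apply a matrix described by
$\tilde\Omega(d^2)$ bits within that time.

\appendix

\section{Sampling with Moving Phases (Proof of Theorem \ref{t:structural})}
\label{a:structural}

We show that the exact flow contracts near a typical point, and that
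its Taylor polynomial is accurate on average. We then combine these
facts to analyze one round of the sampler. For $\theta\leq1$, the map
$\theta\Bc$ inherits \eqref{eq:K} and both conditions, so the two lemmas
below apply at every level.

Write $\xi=(\p,\ph)$. Let $\Phi(\y,\xi)$ be the position at time $\tau$
of the solution of \eqref{eq:ode} started at $(\y,\xi)$, and let
$\tilde\Phi(\y,\xi)$ be its $k$-term Taylor approximation. We lift $\ph$
to $\R^n$ when measuring distances. By \eqref{eq:K}, $\|F\|\leq K$
everywhere, and the first three derivatives of $F$ have norm at most
$3K$ as multilinear maps. We use freely that $K$ is large.

\subsection{Local contraction}

\begin{lemma}\label{l:contract}
With probability at least $1-K^{-20}$ over $(\y,\xi)\sim\Pi$, every $\y'$
with $\|\y'-\y\|\leq K^{-3}$ satisfies
\begin{align*}
\|\Phi(\y',\xi)-\Phi(\y,\xi)\|\leq(1-\tau^2/4)\,\|\y'-\y\|.
\end{align*}
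\end{lemma}
\begin{proof}
Since $\|\mub\|\leq K$ and $D\leq K$, we have $\|(\y,\p)\|\leq2K$ at time
zero with probability $1-e^{-K}$. In that case $\|(\y,\p)\|\leq3K$
throughout $[0,\tau]$. In the convex region $\|(\y,\p)\|\leq4K$, the
vector field has norm at most $7K^2$, and $\|\J\|$ and $\|\W\|$ are
$13K^2$-Lipschitz.

Take a grid of spacing $K^{-5}$ in $[0,\tau]$. By
Lemma~\ref{l:invariance} and the two conditions, $\|\J\|,\|\W\|\leq1$ at
all grid times, except with probability $2(K^5+1)e^{-L^3}$. Any point
within $3K^{-3}$ of the trajectory is within $10K^{-3}$ of its state at
a grid time. Hence $\|\J\|,\|\W\|\leq2$ at all such points.

Let $\epsilon=\|\y'-\y\|$, and let $\z=(\z_y,\z_p,\z_\phi)$ be the
difference of the two trajectories. As long as $\|\z\|\leq3\epsilon$,
the mean value inequality gives
\begin{align*}
\dot\z_y=\z_p,\qquad\dot\z_p=-\z_y+\w,\qquad\|\w\|\leq2\|\z_\phi\|,\qquad
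\|\dot\z_\phi\|\leq\|\z_p\|+\|\z_\phi\|.
\end{align*}
The rotation of $(\z_y,\z_p)$ preserves the norm, so
$\|\z(t)\|\leq e^{4t}\epsilon\leq2\epsilon$. These bounds therefore hold
on all of $[0,\tau]$. Since $\z_\phi(0)=\zero$, we get
$\|\z_\phi(t)\|\leq4\epsilon t$ and $\|\w(t)\|\leq8\epsilon t$. Since also
$\z_p(0)=\zero$,
\begin{align*}
\|\z_y(\tau)\|=\Big\|\cos(\tau)\z_y(0)+\int_0^\tau\sin(\tau-t)\w(t)\,dt\Big\|
\leq\big(\cos\tau+\tfrac43\tau^3\big)\epsilon\leq(1-\tau^2/4)\epsilon.
\end{align*}
This proves the lemma.
\end{proof}

\subsection{Accuracy and cost of a Taylor step}

\begin{lemma}\label{l:taylor}
We have $\E_\Pi\|\tilde\Phi-\Phi\|\leq K^{-9.5}$. Computing $\tilde\Phi$
takes $O(k^2)$ evaluations of $\Bc(\vb,\w)$ and $\M(\p)\w$, and
$O((n+D)k^2)$ other operations.
\end{lemma}
\begin{proof}
The time derivative of a function $f$ along the flow is
\begin{align*}
\Lc f=\p^\top\nabla_\y f-(\y-\mub)^\top\nabla_\p f
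+(F-\mub)^\top\nabla_\p f-\tfrac12\p^\top\J\nabla_\ph f.
\end{align*}
Let $\Pc_j$ be the space of real functions that are polynomials of
degree at most $j$ in $(\y,\p)$, and trigonometric polynomials in $\ph$
with frequency vectors of $\ell_1$-norm at most $2j$. Then
$\Lc\Pc_j\subseteq\Pc_{j+1}$. We will bound $\Lc$ on $\Pc_k$ in the norm
$\|\cdot\|_\Pi$ of $L^2(\Pi)$.

For $f,g\in\Pc_{k+1}$, integrate each of the four terms of $\E[g\Lc f]$ by
parts. We use Gaussian integration by parts for the first, second and
fourth, and \eqref{eq:eigen} for the third. The second derivatives of
$f$ cancel, leaving
\begin{align*}
\E[g\Lc f]&=\E\big[\nabla_\p g^\top\nabla_\y f-\nabla_\y g^\top\nabla_\p f\big]
+\tfrac12\E\big[\nabla_\p f^\top\J\nabla_\ph g-\nabla_\p g^\top\J\nabla_\ph f\big]\\
&\leq\E\big[(1+\tfrac12\|\J\|)\,\|\nabla f\|\,\|\nabla g\|\big].
\end{align*}
Expansion in the Hermite and Fourier bases shows that
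$\|\nabla f\|_\Pi^2\leq5(k+1)^2\|f\|_\Pi^2$ on $\Pc_{k+1}$. This space has
at most $\Gamma=(2n+1)^{2k+2}=e^{O(L^2)}$ frequency vectors. Applying
Cauchy--Schwarz to the Fourier expansion gives, for every fixed $\ph$,
\begin{align*}
\E_{\y,\p}\|\nabla f\|^2\leq\Gamma\,\|\nabla f\|_\Pi^2.
\end{align*}
The same bounds hold for $g$. Now $\|\J\|\leq3K$ always, and
$\|\J\|\leq1$ outside a set of phases of measure $e^{-L^3}$. Hence
\begin{align*}
\E[g\Lc f]\leq\tfrac32\big(1+K\Gamma e^{-L^3}\big)\|\nabla f\|_\Pi\|\nabla g\|_\Pi
\leq11k^2\|f\|_\Pi\|g\|_\Pi.
\end{align*}
Taking $g=\Lc f$ gives $\|\Lc f\|_\Pi\leq11k^2\|f\|_\Pi$ for all
$f\in\Pc_k$.

The coordinates of $\y-\mub$ lie in $\Pc_1$ and have norm one, so
$\|\Lc^k\y\|_\Pi\leq(11k^2)^k\sqrt D$. By the integral form of the Taylor
remainder and the invariance of $\Pi$,
\begin{align*}
\|\tilde\Phi-\Phi\|_\Pi\leq\frac{\tau^k}{k!}\|\Lc^k\y\|_\Pi
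\leq(11ek\tau)^k\sqrt D\leq e^{-k}\sqrt K\leq K^{-9.5}.
\end{align*}

For the cost, note that $\dot\cb=-\s\circ\dot\ph$ and
$\dot\s=\cb\circ\dot\ph$. Thus \eqref{eq:ode} is a polynomial system in
$(\y,\p,\cb,\s)$, built from a constant number of bilinear operations.
Each is an application of $\Bc$, a product $\M(\p)\w$, or an entry-wise
product. The $j$th Taylor coefficient of a bilinear expression is a sum
of $j+1$ evaluations on coefficients of order at most $j$. The
coefficients of order $j$ of the right-hand side determine those of
order $j+1$ of the solution. Summing over $j<k$ gives the claim.
\end{proof}

\subsection{Doubling the mean}

Fix a level $\theta$, let $\gamma=\Nc(\theta\mub,\I)$, and suppose that a
round starts from $\y\sim\gamma$ exactly. We claim that its output is
within distance $O(K^{-3})$ of $\Nc(2\theta\mub,\I)$. Recall that
$r=O(L^3)$.

\paragraph{Passing to the exact flow.} Consider the chain that uses
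$\Phi$ in place of $\tilde\Phi$, and still adds $\Nc(\zero,\eta^2\I)$ noise.
One step maps $\gamma$ to $\Nc(\theta\mub,(1+\eta^2)\I)$, which is within
$K^{-11}$ of $\gamma$ by \eqref{eq:tv-cov}. So each of its first $r$ states
has law within $rK^{-11}$ of $\gamma$. By \eqref{eq:tv-mean} and
Lemma~\ref{l:taylor}, a step of this chain and a step of the algorithm
from the same state can be coupled to agree, except with probability
$K^{-9.5}/\eta+rK^{-11}$. Over all $8r$ steps, this adds up to at most
$K^{-3}$. From now on we use $\Phi$.

\paragraph{Forgetting the starting point.} Consider one of the eight
chains, with draws $\xi_1,\dots,\xi_r$. Let $\Psi$ be the composition of
the maps $\Phi(\cdot,\xi_j)$, with no added noise. Take an independent
$\y'\sim\gamma$, let $Q=\lceil K^5\rceil$, and define
\begin{align*}
\y^{(a)}=\theta\mub+\cos\Big(\frac{\pi a}{2Q}\Big)(\y-\theta\mub)
+\sin\Big(\frac{\pi a}{2Q}\Big)(\y'-\theta\mub),\qquad a=0,\dots,Q.
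\end{align*}
Each $\y^{(a)}$ has law $\gamma$ and is independent of the $\xi_j$. With
probability $1-e^{-K}$, consecutive points are within $2K/Q\leq K^{-3}$
of each other.

By Lemma~\ref{l:invariance}, the noiseless chain started at any
$\y^{(a)}$ is stationary. A union bound shows that, with probability
$1-K^{-10}$, the conclusion of Lemma~\ref{l:contract} holds at all $r$
steps of all $Q+1$ of these chains. We apply it to consecutive chains
and sum over $a$, obtaining
\begin{align*}
\|\Psi(\y)-\Psi(\y')\|\leq2K(1-\tau^2/4)^r\leq2K^{-3}.
\end{align*}
Except with probability $re^{-K}$, every added noise vector has norm at
most $K^{-5}$. By induction and the same contraction property, the noisy
chain from $\y$ then stays within $rK^{-5}\leq K^{-3}$ of the noiseless
one. Its output is thus within $3K^{-3}$ of $\Psi(\y')$.

\paragraph{Combining the chains.} Apply this argument to each of the
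eight chains, with independent vectors $\y'_i$. The resulting vectors
$\Psi_i(\y'_i)$ are independent with law $\gamma$, so
$\frac14\sum_i\Psi_i(\y'_i)\sim\Nc(2\theta\mub,\frac12\I)$. This vector is
within $6K^{-3}$ of $\frac14\sum_i\y_i$, except with probability
$O(K^{-10})$. Adding $\Nc(\zero,\frac12\I)$ noise and using
\eqref{eq:tv-mean} proves the claim.

At the first level, $\theta\leq K^{-3}$, so the initial law
$\Nc(\zero,\I)$ is within $K^{-2}$ of $\gamma$. A Markov kernel does not
increase total variation distance, so the errors of the $O(L)$ rounds
add up to at most $K^{-2}+O(LK^{-3})\leq1/K$. The last round has
$2\theta=1$. The number of evaluations is $O(L\cdot r\cdot k^2)=O(L^6)$.
This completes the proof of Theorem~\ref{t:structural}.

\section{Derivative Bounds for Hashing (Proof of Lemma \ref{l:hash})}
\label{a:hash}

We use three standard inequalities.

\begin{lemma}[{\cite[Theorems 1.6 and 1.1]{Tro12}},
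{\cite[Propositions 10.1 and 10.3]{HMT11}}]\label{l:standard}
Let $t\geq1$, and let $\Y_i$ be independent $a\times b$ random matrices
with $\|\Y_i\|\leq B$.
\begin{enumerate}
\item If $\E\Y_i=\zero$, and both $\|\sum_i\E\Y_i\Y_i^\top\|$ and
$\|\sum_i\E\Y_i^\top\Y_i\|$ are at most $V$, then
$\|\sum_i\Y_i\|\leq C(\sqrt{Vt}+Bt)$ with probability $1-(a+b)e^{-t}$.
\item If the $\Y_i$ are positive semidefinite, then
$\|\sum_i\Y_i\|\leq C(\|\sum_i\E\Y_i\|+Bt)$ with probability $1-ae^{-t}$.
\item If $\Pb$ is standard Gaussian and $\B_1,\B_2$ are fixed, then
$\|\B_1\Pb\B_2\|\leq C\sqrt t\,(\|\B_1\|_F\|\B_2\|+\|\B_1\|\|\B_2\|_F)$
with probability $1-e^{-t}$.
\end{enumerate}
\end{lemma}

We always take $t=20\lambda$. Since $\lambda\geq\log(2nN)$ and $d\leq N$,
this absorbs the dimension factors and the union bounds over rows and
buckets. Below, $\vb$ stands for either $\cb$ or $\s$. In both cases its
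entries are independent, centered, and bounded by one.

\subsection{Sums over buckets}

Fix $I\subseteq[n]$, and let $\Y=\sum_{j\notin I}v_j\e_{h(j)}\ub_j^\top$,
with rows $\y_1^\top,\dots,\y_N^\top$. The summands have norm at most
$\min\{2,\sqrt\ell\}$. The variance parameter $V$ is at most
$\max\{4,4d/N\}=4$ for $\Y$, and at most $4d/N$ for each of its rows.
Part 1 of Lemma~\ref{l:standard} gives, with probability
$1-e^{-15\lambda}$,
\begin{align}
\|\Y\|\leq C\lambda,\qquad\max_b\|\y_b\|^2\leq C\lambda^2(d/N+\ell).
\label{eq:buckets}
\end{align}

\subsection{The first derivative}

Let $\Pb$ be arbitrary and $\T=\sym(\X^\top\Pb)$, so that
$\|\T\|_F\leq\|\X\|\|\Pb\|_F$. By \eqref{eq:M},
\begin{align*}
(\J^\top\Pb)_i=-2\sum_{j\neq i}\M(\Pb)_{ij}(s_ic_j-c_is_j).
\end{align*}
Define the linear map $\Ac_\vb:\R^{d\times d}\to\R^n$ by
\begin{align*}
(\Ac_\vb\T)_i=\sum_{j\neq i}1_{[h(i)=h(j)]}\,v_j\,\ub_i^\top\T\ub_j.
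\end{align*}
Then $\|\J\|\leq2\|\X\|(\|\Ac_\cb\|+\|\Ac_\s\|)$. We bound $\|\Ac_\vb\|$ by
decoupling. Let $(\Ac^I\T)_i=1_{[i\in I]}\ub_i^\top\T\y_{h(i)}$, with
$\y_b$ defined from $I$ as above. For a uniformly random subset $I$, we
have $\Ac_\vb=4\,\E_I\Ac^I$.

Fix $I$, and condition on values of $(h(j),v_j)_{j\notin I}$ that satisfy
\eqref{eq:buckets}. Then
\begin{align*}
(\Ac^I)^\top\Ac^I=\sum_{i\in I}\ub_i\ub_i^\top\otimes\y_{h(i)}\y_{h(i)}^\top
\end{align*}
is a sum of independent positive semidefinite matrices, each of norm at
most $C\lambda^2\ell(d/N+\ell)$. Its mean is
$(\sum_{i\in I}\ub_i\ub_i^\top)\otimes\frac1N\Y^\top\Y$, which has norm at
most $C\lambda^2/N$. By part 2 of Lemma~\ref{l:standard},
$\|\Ac^I\|^2\leq C\lambda^3\nu^2$ with overall probability at least
$1-e^{-10\lambda}$.

By Markov's inequality, with probability $1-e^{-5\lambda}$ this bound
fails for at most an $e^{-5\lambda}$ fraction of the subsets $I$. For
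those subsets we use the deterministic bound
$\|\Ac^I\|\leq n^{3/2}\ell\leq n^{3/2}\nu$. Averaging over $I$ gives
$\|\Ac_\vb\|\leq C\lambda^{3/2}\nu$, as required.

\subsection{The second derivative}

Now let $\Pb$ be standard Gaussian, and write $\M=\M(\Pb)$.
Differentiating $\sum_{i,j}\M_{ij}\cos(\phi_i-\phi_j)$ twice gives
\begin{align*}
\W=2\,\diag(\cb)\M\,\diag(\cb)+2\,\diag(\s)\M\,\diag(\s)
-2\,\diag(\cb\circ\M\cb+\s\circ\M\s).
\end{align*}
Therefore $\|\W\|\leq4\|\M\|+2\|\M\cb\|_\infty+2\|\M\s\|_\infty$.

Let $\U_b$ consist of the rows of $\U$ in bucket $b$. The matrix $\M$ is
block diagonal, with blocks $\sym(\U_b\X^\top\Pb\U_b^\top)$. By part 2 of
Lemma~\ref{l:standard}, all buckets satisfy
\begin{align*}
\|\U_b\|^2\leq C(1/N+\lambda\ell),\qquad\|\U_b\|_F^2\leq C(d/N+\lambda\ell).
\end{align*}
As $d\leq N$, this gives $\|\U_b\|\|\U_b\|_F\leq C\lambda\nu$. Part 3 then
shows that $\|\M\|\leq C\lambda^{3/2}\nu\|\X\|$.

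Finally, $(\M\vb)_i=\ub_i^\top\T\y_{h(i)}$, where now $I=\emptyset$. Given
$h$ and $\ph$, this is a centered Gaussian variable. By
\eqref{eq:buckets}, its standard deviation is at most
$\|\X\|\|\ub_i\|\|\y_{h(i)}\|\leq C\lambda\nu\|\X\|$. Hence
$\|\M\vb\|_\infty\leq C\lambda^{3/2}\nu\|\X\|$. The failure probabilities in
this appendix sum to less than $e^{-\lambda}$, which proves
Lemma~\ref{l:hash}.

\section{Size versus Density (Proof of Theorem \ref{t:tradeoff})}
\label{a:tradeoff}

\subsection{Upper bound}

Run the algorithm of Section~\ref{s:analysis} with parameter $N$,
$\C=\zero$ and $\alpha=1$. The preconditioner and the column basis are
functions of the initial sparse sign sketch. By the first two equations
of \eqref{eq:ode}, the positions and momenta depend on $\A$ only through
these and the matrices $\Sb(\vb)\A$, where $\vb$ ranges over the $\Ot(1)$
Taylor coefficients of $\cb$ and $\s$ that occur in the run. Here we
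absorb the splitting of rows into $\Sb(\vb)$.

Let $\Sb$ be the stack of the sign matrix and all the matrices
$\Sb(\vb)$. The output is a function of the seed and $\Sb\A$. The matrix
$\Sb$ has $\Ot(N)$ rows and, by \eqref{eq:rows}, $\Ot(n+N+md^2/N)$
non-zeros.

It remains to round the entries, which the sampler may do after
simulating the exact run. Except with probability $L^{O(1)}/K$, every
Taylor step starts from $\|(\y,\p)\|\leq2K$, and every $\X_j$ has norm at
most $K$. The polynomial system has bounded degree and coefficients of
size $K^{O(1)}$, so its Taylor coefficients of order $j\leq k$ have norm
$K^{O(j+1)}$. Thus $\X_0$ is obtained from the matrices $\Sb(\vb)\U$ and
the seed by $L^{O(1)}$ additions and multiplications of matrices of norm
$\exp(L^{O(1)})$.

Rounding the entries of $\Sb$ to $L^{O(1)}$ bits therefore changes $\X_0$
by at most $K^{-4}$ in Frobenius norm. We add independent
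$\Nc(0,K^{-4})$ noise to each entry of $\X_0$. By \eqref{eq:tv-mean} and
\eqref{eq:tv-cov}, the rounding and this noise together cost at most
$1/K$ in total variation. On a failure event, the sampler selects
$\Sb=\zero$. The total error is $L^{O(1)}/K\leq\delta$.

\subsection{Lower bound}

We draw $\A$ at random. A true Gaussian sketch is correlated with the
part of $\A^\top\A$ that $\Sb$ does not see, simultaneously for all
$\Sb\in\Sc$. A sampler can produce this correlation only by chance.

We use the Hanson--Wright inequality \cite{RV13} in the following form.
If $\g_1,\dots,\g_q$ are independent $\Nc(\zero,\Sig)$ vectors with
$\|\Sig\|\leq4$, and $\B$ is symmetric, then
\begin{align}
\Pr\Big\{\Big|\sum_{i=1}^q\langle\B,\g_i\g_i^\top-\Sig\rangle\Big|\geq t\Big\}
\leq2\exp\Big(-c\min\Big\{\frac{t^2}{q\|\B\|_F^2},\frac t{\|\B\|}\Big\}\Big).
\label{eq:hw}
\end{align}

Fix a large integer constant $\kappa$. By setting the other rows of $\A$
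to zero, we may assume $n=\kappa N$. Put
\begin{align*}
\lambda=\frac{md^2}n\leq\frac{d^2}\kappa,\qquad a=\frac{d^2}{40n}.
\end{align*}
The claim is trivial if $\lambda$ is bounded by a constant. So suppose
that $\lambda$, and hence $d$, is large, and that
$\log|\Sc|\leq c_0\lambda$ for a small constant $c_0$. We will show that
the error exceeds $\frac12$.

Let $\A$ have independent $\Nc(0,1/n)$ entries. For each $\Sb\in\Sc$, fix
an orthogonal projection $\Q_\Sb$ of rank $N$ with $\Sb=\Sb\Q_\Sb$. Define
\begin{align*}
\D=\A^\top\A-\I,\qquad\D_\Sb=\A^\top\Q_\Sb\A-\tfrac Nn\I,\qquad
\V=\tfrac1m\Z^\top\Z-\I.
\end{align*}
For a large constant $C_1$, let $\Ec$ be the set of pairs $(\A,\Z)$ such
that
\begin{align*}
\|\V\|\leq C_1,\qquad\|\V\|_F^2\leq C_1d^2/m,\qquad
\langle\V,\D-\D_\Sb\rangle\geq a\quad\text{for all }\Sb\in\Sc.
\end{align*}

\paragraph{Properties of the input.} With probability at least $0.95$,
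\begin{align}
\|\A\|\leq2,\qquad4a\leq\|\D\|_F^2\leq\frac{200d^2}n,\qquad
\max_{\Sb\in\Sc}\|\D_\Sb\|_F\leq\frac{4d}{\sqrt{\kappa n}}.\label{eq:input}
\end{align}
To see this, note first that all singular values of $\A$ lie in
$[\frac12,2]$ with probability $1-2e^{-cn}$, because $d\leq n/\kappa$. The
upper bound on $\|\D\|_F^2$ follows from Markov's inequality and
$\E\|\D\|_F^2=d(d+1)/n$.

For the lower bound, split the columns of $\A$ into halves $\A_1,\A_2$.
Then $\|\D\|_F^2\geq2\|\A_1^\top\A_2\|_F^2$. Given $\A_1$ with singular values
at least $\frac12$, the right side stochastically dominates
$\frac1{2n}\chi^2_{\lfloor d^2/4\rfloor}$. For large $d$, this exceeds $4a$
with probability $0.99$.

For the last bound, the map $\A\mapsto\|\D_\Sb\|_F$ is $4$-Lipschitz in
Frobenius norm on $\{\|\A\|\leq2\}$. Extend it to a $4$-Lipschitz function
on all matrices. Since $\E\|\D_\Sb\|_F^2\leq2d^2/(\kappa n)$, the median of
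the extension is at most $3d/\sqrt{\kappa n}$. By Gaussian concentration,
the extension exceeds $4d/\sqrt{\kappa n}$ with probability at most
$e^{-d^2/(32\kappa)}\leq e^{-\lambda/32}$. A union bound over $\Sc$ gives
\eqref{eq:input}.

\paragraph{The Gaussian sketch lies in $\Ec$.} Fix $\A$ satisfying
\eqref{eq:input}, and let $\Z=\G\A$. Then
$\V-\D=\frac1m\Z^\top\Z-\A^\top\A$. We have $\E\|\V-\D\|_F^2\leq32d^2/m$ and
$\|\V\|\leq1+4\|\G'\|^2/m$ for an $m\times d$ standard Gaussian $\G'$. Since
$d\leq m\leq n$, the two norm bounds in $\Ec$ hold with probability $0.98$
if $C_1$ is large.

Each $\B\in\{\D\}\cup\{\D_\Sb:\Sb\in\Sc\}$ satisfies $\|\B\|\leq4$ and
$\|\B\|_F^2\leq200d^2/n$. Applying \eqref{eq:hw} with $q=m$ and $t=ma$
gives $|\langle\V-\D,\B\rangle|\leq a$ for all of them, except with
probability $2(|\Sc|+1)e^{-c\lambda}\leq0.01$. For large $\kappa$,
Cauchy--Schwarz and \eqref{eq:input} give
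$|\langle\D,\D_\Sb\rangle|\leq a$. Hence $\langle\V,\D\rangle\geq3a$ and
$\langle\V,\D_\Sb\rangle\leq2a$ for every $\Sb$. We conclude that
$\Pr\{(\A,\G\A)\in\Ec\}\geq0.9$.

\paragraph{The sampler's output does not.} For a fixed $\Sb\in\Sc$, let
$\Z_\Sb$ be the output obtained when the selection is forced to be $\Sb$.
This is a function of $(\zeta,\Q_\Sb\A)$, so it is independent of
\begin{align*}
\D-\D_\Sb=\A^\top(\I-\Q_\Sb)\A-\tfrac{n-N}n\I\ \sim\
\frac1n\sum_{i=1}^{n-N}(\g_i\g_i^\top-\I),
\end{align*}
where the $\g_i$ are independent standard Gaussian vectors. Condition on
a value of $\Z_\Sb$ for which $\V$ satisfies the two norm bounds, and
apply \eqref{eq:hw} with $\B=\V$ and $t=na$. This gives
$\Pr\{(\A,\Z_\Sb)\in\Ec\}\leq2e^{-c\lambda}$.

The actual output $\Z$ is always one of the matrices $\Z_\Sb$. Therefore
\begin{align*}
\Pr\{(\A,\Z)\in\Ec\}\leq2|\Sc|e^{-c\lambda}\leq0.1.
\end{align*}
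The two probabilities of $\Ec$ differ by at least $0.8$, so some input
$\A$ has $\tv(\Z,\G\A)\geq0.8>\frac12$. This proves the bound on $|\Sc|$.
Finally, there are at most $(2^bnN+1)^s$ matrices with $s$ or fewer
non-zeros of $b$ bits each, which gives the bound on the number of
non-zeros.

\end{document}
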